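\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}

\title{Gradient Descent Can Learn Every Two-Layer ReLU Network\\ with Every Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with step size $\delta$ is commonly assumed to converge only to minima of sharpness at most $2/\delta$. This condition has been used to bound the magnitude and the regularity of the functions that a ReLU network can learn. We prove that the step size excludes no two-layer ReLU function. Draw the inputs independently from the unit ball of $\R^n$, $n\ge4$, label them with an arbitrary two-layer ReLU network, and fix an arbitrary step size. With probability tending to one as the sample grows, gradient descent on a two-layer network converges to zero loss and recovers the target from an open set of initializations. The required width does not depend on the sample size. The result includes step sizes that exceed the stability threshold of every global minimum, of every width, by any factor. In the proof, spare neurons switch on and off at a few sample points and act as a quantized feedback controller for the unstable modes of the other neurons.
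\end{abstract}

\section{Introduction}

Near a twice differentiable minimum of a loss $\ell$, the iteration
\begin{equation}\theta[k+1]=\theta[k]-\delta\nabla\ell(\theta[k])\label{gd}\end{equation}
is approximately linear, and it is unstable if the Hessian has an eigenvalue above $2/\delta$. Nar \& Sastry (2018) turned this fact into a statement about learning. A network that computes a large function has a large Hessian, so convergence with a large step size should certify that the learned function is small.

For ReLU networks, however, (\ref{gd}) is a switched system. If a neuron has its kink at a training point, the system can keep switching arbitrarily close to the minimum. Three examples indicate why this matters.

{\bf Example 1. A quantizer confines an unstable mode:} Let $q(\xi)$ be an integer in $[-M,M]$ closest to $\xi$, and let $1<|\alpha|\le M$. Every piece of the map $\xi\mapsto\alpha(\xi-q(\xi))$ is expanding, yet the interval $[-M,M]$ is invariant.

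{\bf Example 2. A shrinking quantizer gives convergence:} For $\tau>0$, consider
\[\tau[k+1]=\tau[k]/2,\qquad \xi[k+1]=\alpha\big(\xi[k]-\tau[k]\,q(\xi[k]/\tau[k])\big).\]
Every linear piece has the unstable eigenvalue $\alpha$. Nevertheless the cone $|\xi|\le M\tau$ is invariant, and all of its points converge to the origin.

{\bf Example 3. A ReLU neuron is a one-bit quantizer:} When the preactivation of a neuron at a training point crosses zero, the gradient of the squared error jumps. The jump is proportional to the residual at that point, so it shrinks as the network converges.

The first two systems were designed freely. In training, the data and the architecture dictate the dynamics, and the residuals interact through a symmetric positive semidefinite kernel. We show that the behavior of Example 2 occurs under these constraints, for every target network and every step size.

\subsection{Our contributions}

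We study two-layer ReLU networks with one output, trained on independent samples with the mean squared error.
\begin{enumerate}
\item For every target network and every step size, we prove that gradient descent converges at a linear rate to zero loss, and recovers the target, from an open set of initializations. The sample is used as drawn, and the width does not depend on its size.
\item We conclude that the linear stability threshold does not limit the step sizes with which a given problem can be solved. Convergence persists when the step size is arbitrarily far above the threshold of all global minima at once.
\item We conclude that the functions learnable with any one step size are dense in the continuous functions. The function-space restrictions known for stable minima therefore do not extend to the limits of gradient descent.
\end{enumerate}

\subsection{Related work}

The selection of minima by stability was proposed in (Nar \& Sastry, 2018) and (Wu et al., 2018), and the threshold $2/\delta$ was observed in practice in (Cohen et al., 2021). Under smoothness and nondegeneracy conditions, unstable minima attract only a null set (Ahn et al., 2022; Chemnitz \& Engel, 2024; Cr\u{a}ciun \& Ghoshdastidar, 2025). For linear networks, the threshold of the flattest global minimum is exactly the supremum of the step sizes that reach a global minimum with positive probability (arXiv:2612.07630). Above the threshold, stable oscillations can appear (Chen \& Bruna, 2023).

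The bound of Nar \& Sastry (2018) for ReLU networks is derived by holding the activation pattern fixed near the limit. Mulayoff et al. (2021) extended stability conditions to nondifferentiable minima and bounded a weighted variation norm of stable univariate networks. Nacson et al. (2023) treated multivariate inputs, assuming that no kink meets a training point, and showed that stable two-layer networks are not universal approximators. Generalization bounds for stable minima followed in (Qiao et al., 2024) and (Liang et al., 2025). Persistent switching of activations was recently studied for the logistic loss in (Nguyen et al., 2026).

Our construction borrows from control theory. Examples 1 and 2 are instances of quantized feedback (Delchamps, 1990) and of zooming quantizers (Brockett \& Liberzon, 2000). Periodic feedback through a single output is also classical (Aeyels \& Willems, 1992). The idea of encoding a computation in the initialization of a network appears, for specially built architectures, in (Abbe \& Sandon, 2020).

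Our result differs from the stability literature in two respects:
\begin{enumerate}
\item Stability requires all nearby initializations to remain nearby. We ask which functions are reached with positive probability, which is the question posed by Nar \& Sastry (2018). The theorems on stable minima remain valid, but they do not answer it.
\item The iterates converge although they never enter a flatter region. The sharpness exceeds $2/\delta$ in every smooth piece adjacent to the limit.
\end{enumerate}

\section{Large step sizes make every global minimum linearly unstable}

Let $\B$ be the closed unit ball of $\R^n$. Let $\D$ be a distribution on $\B$ whose density lies between two positive constants, for example the uniform distribution. Write $\bar x=(x,1)$ and $g(t)=\max\{t,0\}$. A network of width $m$ is
\[f_\theta(x)=\sum\nolimits_{r=1}^m w_r\,g(v_r^\top\bar x),\qquad \theta=(w_r,v_r)_{r\le m},\quad w_r\in\R,\ v_r\in\R^{n+1}.\]
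Given a target $f$ and independent samples $x_1,\dots,x_N$ from $\D$, all parameters are trained by (\ref{gd}) on
\[\ell(\theta)={1\over2N}\sum\nolimits_{i=1}^N\big(f_\theta(x_i)-f(x_i)\big)^2.\]
Either convention $g'(0)\in\{0,1\}$ may be used. A trainable output bias may also be added.

We define the \emph{sharpness} $S(\hat\theta)$ as the lower limit of $\lambda_{\max}(\nabla^2\ell(\theta))$ as $\theta\to\hat\theta$ through parameters with no zero preactivation on the sample. Thus $\delta S(\hat\theta)>2$ means that even the flattest piece adjacent to $\hat\theta$ is unstable.

\begin{theo}
Let $f$ be continuous and not identically zero on $\B$. There is $c_f>0$ such that, with probability tending to one as $N\to\infty$, every $\hat\theta$ of every width with $\ell(\hat\theta)=0$ satisfies $S(\hat\theta)\ge c_f$.
\end{theo}

{\bf Remark 1.} Theorem 1 is a simple variant of the bounds in (Nar \& Sastry, 2018) and (Nacson et al., 2023), and we include it as a benchmark. If linear stability were necessary for convergence, it would imply that $f$ cannot be learned with any step size above $2/c_f$, however wide the network is.

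\section{Every step size allows convergence to every target network}

The next theorem is our main result.

\begin{theo}
Let $n\ge4$, let $f$ be any two-layer ReLU network, and let $\delta>0$ be any step size. There is a width $m_0=m_0(f,\delta,\D)$ such that, for every $\varepsilon>0$, the following holds with probability tending to one as $N\to\infty$.

For every $m\ge m_0$, there is a nonempty open set of initializations of width $m$ from which gradient descent with step size $\delta$ converges at a linear rate to a point $\hat\theta$ with
\begin{equation}\ell(\hat\theta)=0,\qquad f_{\hat\theta}(x)=f(x)\ \text{ for }\|x\|\le1-\varepsilon,\qquad \max_{\B}|f_{\hat\theta}-f|\le\varepsilon.\label{goal}\end{equation}
\end{theo}

A nonempty open set has positive probability under a Gaussian initialization. Combining the two theorems gives the following.

\begin{corol}
In Theorem 2, let $f$ be nonzero on $\B$, and let $\delta\ge2C/c_f$ for an arbitrary $C>1$. With probability tending to one over the sample, gradient descent with Gaussian initialization converges to a global minimum with positive probability, although every global minimum satisfies $S\ge C\cdot2/\delta$.
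\end{corol}

Two-layer ReLU networks are dense in $C(\B)$, so we also obtain a universal approximation property.

\begin{corol}
Let $n\ge4$ and fix $\delta>0$. The targets for which the conclusion of Theorem 2 holds are dense in $C(\B)$. In particular, no bound depending only on $\delta$ and $\D$ holds almost surely for the magnitude or the Lipschitz constant of the limit function, even on a ball inside the support of the data.
\end{corol}

{\bf Remark 2.} For deep linear networks, a fixed step size rules out all targets with a large singular value (Nar \& Sastry, 2018, Corollary 1). Theorem 2 shows that this obstruction has no counterpart for wide ReLU networks trained on large samples. It also shows that the failure of universal approximation in (Nacson et al., 2023) is a property of stable minima that the limits of the algorithm do not share.

{\bf Remark 3.} The open set that we construct is very small, and the required width and sample size are large. Theorem 2 determines what the step size makes impossible. It makes no claim about typical runs.

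\section{How spare neurons control the unstable modes}

We outline the construction here; the proof is in Appendices B--D. A fixed group of neurons represents $f$. Their error obeys a finite-dimensional linear system with very unstable modes. The remaining neurons control this system by means of four ingredients.
\begin{enumerate}
\item {\bf A cluster of sample points.} A large sample contains, near the boundary of $\B$, a cluster in which every point and every pair can be cut off by a hyperplane. Neurons that are active only there let us prescribe the kernel on the cluster.
\item {\bf Cells that can be reset.} A cell consists of two cluster points and a neuron with its kink at one of them. For a suitable outer weight, a fixed sequence of thirteen activations erases the linearized state of the cell exactly.
\item {\bf A clock.} Some cells switch periodically with a slowly decaying amplitude, which plays the role of $\tau$ in Example 2. They impose a schedule on the other cells.
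\item {\bf Comparators.} Once per period, each of the other cells is reset and brought to its kink. The error of the target neurons, of relative size $1/N$, then decides whether the cell's neuron is active. The resulting jump in the gradient has relative size one, so it acts back on the target neurons at the order $1/N$. Many comparators together cancel the unstable modes up to a rounding error.
\end{enumerate}

\section{Discussion}

For smooth models, it makes little difference whether one studies stable minima or minima that are reached with positive probability. For ReLU networks the difference is as large as it can be: the former obey a norm bound that depends on the step size, whereas the latter approximate every continuous function. An explanation of why large step sizes favor simple functions must therefore use more than convergence from a random initialization. It could use a lower bound on the size of the basin, or robustness to noise.

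Our proof needs noiseless labels, full-batch gradients and $n\ge4$. We do not know whether the theorem holds in lower dimensions, for the interpolation of noisy labels, or for stochastic gradient descent, whose sampling would disturb the clock.

\section*{Appendix}
\appendix

\section{Proof of Theorem 1}

Choose $\varrho<1$ with $I_f:=\int_{\|x\|\le\varrho}|f|\,d\D>0$. Every half-space that meets $\varrho\B$ has probability at least $2\pi_0$, for some $\pi_0>0$. The empirical measures of half-spaces converge uniformly (Vapnik \& Chervonenkis, 1971). Hence, with probability tending to one, each such half-space contains at least $\pi_0N$ sample points.

Let $\theta$ have no zero preactivation on the sample, and put $H={1\over N}\sum_i\nabla_\theta f_\theta(x_i)\nabla_\theta f_\theta(x_i)^\top$. Then $\lambda_{\max}(H)$ is at least the squared norm of the mean of $\nabla_\theta f_\theta(x_i)$. Suppose that neuron $r$ has mean activation $\bar h_r$ and is active on a fraction $\pi_r$ of the sample. The mean gradient has the entry $\bar h_r$ for $w_r$ and the entry $w_r\pi_r$ for the last coordinate of $v_r$. Therefore
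\[\lambda_{\max}(H)\ge2\sum\nolimits_r|w_r|\bar h_r\pi_r\ge{2\pi_0\over N}\sum\nolimits_{\|x_i\|\le\varrho}|f_\theta(x_i)|.\]
As $\theta\to\hat\theta$ the residuals vanish, so $\nabla^2\ell(\theta)-H\to0$ and $f_\theta(x_i)\to f(x_i)$. The law of large numbers gives the claim with $c_f=\pi_0I_f$. \hfill$\blacksquare$

\section{Reduction to a switched linear system}

\subsection{The target neurons}

Using $g(-t)=g(t)-t$, write $f$ on $\B$ as an affine function plus neurons with nonzero outer weights whose hyperplanes are distinct and meet the open ball. Write the affine part as $h_2-h_1$, where $h_1$ is a positive constant and $h_2$ is affine and positive on $\B$. Then
\[f=\sum\nolimits_{r=1}^{m_1}w_rh_r,\qquad h_r(x)=g(v_r^\top\bar x),\qquad w_r\ne0.\]
Let $1_r$ be the indicator of $\{h_r>0\}$. Let $E$ be the space of functions $\sum_r1_r(x)u_r^\top\bar x$ with $u_r\in\R^{n+1}$, equipped with the inner product of $L^2(\D)$, and let $d=\dim E$. Fix a unit vector $x^\circ$ on none of the hyperplanes, and define $\psi\in E$ by $\langle\psi,\xi\rangle=\xi(x^\circ)$. Put
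\[\kappa(x,x')=\sum\nolimits_r\big(h_r(x)h_r(x')+w_r^21_r(x)1_r(x')\bar x^\top\bar x'\big),\qquad K\xi=\int\kappa(\cdot,x)\xi(x)\,d\D(x),\]
and $A=I-\delta K$. The operator $K$ is symmetric on $E$, and $\kappa(\cdot,x^\circ)=K\psi$. Rescaling a neuron to $(w_r/t,tv_r)$ with $t>0$ changes $K$, but not $f$, $E$ or $\psi$.

\begin{lemma}\label{cyclic}
Let vectors $h_r$ span a Euclidean space $E_0$, with $\langle h_1,h_r\rangle\ne0$ for all $r$, and let $0\ne\psi_0\in E_0$. There are $t_r>0$ such that $H=\sum_rt_rh_rh_r^\top$ has simple spectrum and no eigenvector orthogonal to $\psi_0$.
\end{lemma}

\begin{proof}
Let $P_\lambda$ be the spectral projections of $H$, and call $\lambda$ visible if $P_\lambda\psi_0\ne0$. Choose the $t_r$ to maximize the number of visible eigenvalues, which is the dimension of $V=\operatorname{span}\{P_\lambda\psi_0\}$. It suffices to show that $V=E_0$. Otherwise some $h=h_r$ lies in neither $V$ nor $V^\perp$. Indeed, if each $h_r$ lay in one of the two, they would all lie in the same one as $h_1$ and could not span $E_0$.

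For $t>0$, the equation $t\langle h,(\lambda-H)^{-1}h\rangle=1$ has as many roots as there are eigenvalues with $P_\lambda h\ne0$. Different values of $t$ give disjoint sets of roots. The rational function $\langle\psi_0,(\lambda-H)^{-1}h\rangle$ is nonzero because $h\notin V^\perp$. Choose $t$ so that the roots avoid its zeros and the spectrum of $H$. Each root is then a visible eigenvalue of $H+thh^\top$, with eigenvector $(\lambda-H)^{-1}h$.

Each eigenvalue of $H$ with $P_\lambda\psi_0\notin\R P_\lambda h$ also remains visible, since it has an eigenvector orthogonal to $h$ but not to $\psi_0$. The total is at least $\sum_\lambda\dim\operatorname{span}\{P_\lambda\psi_0,P_\lambda h\}$. This exceeds $\dim V$ because $h\notin V$, a contradiction.
\end{proof}

\begin{lemma}\label{plant}
For every $\Lambda>1$, the target neurons can be rescaled so that each eigenvalue of $A$ either lies in $(0,1)$, or is simple, is smaller than $-\Lambda$, and has an eigenvector not orthogonal to $\psi$.
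\end{lemma}

\begin{proof}
Apply Lemma \ref{cyclic} to $E_0=\operatorname{span}\{h_r\}$ and the projection of $\psi$ onto $E_0$, which is nonzero because $h_1(x^\circ)>0$. Rescale neuron $r$ by $\sqrt{st_r}$. Then $K=sH+s^{-1}H'$, where $H'$ is positive definite on $E$ and independent of $s$.

As $s\to\infty$ we have $K/s\to H$. Hence the largest $\dim E_0$ eigenvalues of $K$ tend to infinity, and eventually they are simple with eigenvectors not orthogonal to $\psi$. The others lie in $(0,\|H'\|/s]$. An output bias adds a fixed multiple of $h_1h_1^\top$ to $K$, which affects neither conclusion.
\end{proof}

\subsection{The cluster}

The next lemma uses the neighborliness of the moment curve (Gale, 1963) and the usual parabolic scaling of small caps (Calka et al., 2013). It is the only place where $n\ge4$ is needed.

\begin{lemma}\label{cluster}
Fix $J\in\mathbb N$. With probability tending to one, there is a cap of $\B$, contained in an $o(1)$-neighborhood of $x^\circ$, that holds exactly $J$ sample points $\{x_j\}_{j\in\J}$ and has the following property. For all $i,j\in\J$, possibly equal, some affine function $\phi_{ij}$ is positive at $x_i$ and $x_j$, negative at all other sample points, and negative on $\B$ outside the cap.
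\end{lemma}

\begin{proof}
Let $r=N^{-1/(n+1)}$. For a unit vector $u$, use the coordinates
\[x=(1-r^2t/2)u+ry,\qquad y\in u^\perp\cong\R^{n-1},\]
whose Jacobian is $1/(2N)$. The ball becomes $\{t\ge\|y\|^2+r^2t^2/4\}$. It lies in $\Pi=\{t\ge\|y\|^2\}$, and it contains any given compact subset of the interior of $\Pi$ when $N$ is large.

For $l=1,\dots,J$, consider the point with $y=(l,l^2,l^3,0,\dots,0)$ and $t=l^4+t_1$, where $t_1$ is so large that these points are interior to $\Pi$. There is an affine function $\phi_{ij}$, with coefficient $-1$ on $t$, whose value at the $l$-th point is ${1\over2}-(l-i)^2(l-j)^2$. Surround the points by disjoint closed balls $B_l$, interior to $\Pi$, on which these signs persist. Choose $t_2$ so that all $\phi_{ij}$ are negative on $\Pi\cap\{t\ge t_2\}$, and let $C_u=\B\cap\{t<t_2\}$.

It suffices to find a cap $C_u$ near $x^\circ$ that contains one sample point in each $B_l$ and no others. For a given $u$, this event has probability
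\[N(N-1)\cdots(N-J+1)\,\big(1-\D(C_u)\big)^{N-J}\prod\nolimits_l\D(B_l).\]
This is bounded away from zero, since $\D(C_u)$ and $\D(B_l)$ are of order $1/N$. By the corresponding formula for two disjoint caps, their joint probability is $1+o(1)$ times the product of their probabilities, uniformly. The caps have diameter $O(r)$, so the number of disjoint caps that fit within distance $\sqrt r$ of $x^\circ$ tends to infinity. Chebyshev's inequality finishes the proof.
\end{proof}

From now on we work on events, of probability tending to one, on which the cluster exists, no sample point lies on a target hyperplane, and the operators
\[A_N\xi=\xi-\beta\sum\nolimits_{i\notin\J}\xi(x_i)\kappa(\cdot,x_i),\qquad\beta={\delta\over N},\]
satisfy $A_N=A+o(1)$. The last property follows from the law of large numbers, since $E$ and $J$ are fixed.

\subsection{The reduced system}

Choose disjoint ordered pairs of cluster points and call them \emph{cells}. Within a cell, index the two points by $1$ and $2$, and put $\gamma_{ij}=\bar x_i^\top\bar x_j$. Each cell has constants $a>0$ and $c=a\gamma_{12}/\gamma_{11}$, a variable $z\in\R$, and a \emph{gate} $\sigma\in\{0,1\}$.

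A symmetric matrix $Q\in\R^{\J\times\J}$ with nonnegative entries is \emph{admissible} if each diagonal entry exceeds the sum of the other entries in its row, and exceeds it by more than $a\gamma_{22}/\gamma_{11}$ at the second point of a cell.

The state of the reduced system is $X=(\xi,p,z)$, where $\xi\in E$, $p\in\R^\J$, and $z$ has one entry per cell. Define $e\in\R^\J$ by $e_1=p_1+\sigma z$ at the first point of a cell, and by $e_j=p_j$ elsewhere. The next state $X^+=\mathcal M_\sigma X$ is given by
\begin{align}
\xi^+&=A_N\xi-\sum\nolimits_{j\in\J}e_j\,\kappa(\cdot,x_j),\label{r1}\\
p_j^+&=p_j-(Qe)_j+\beta\,(\xi^+-\xi)(x_j)-\begin{cases}\sigma c\,e_1&\text{at the second point of a cell,}\\0&\text{elsewhere,}\end{cases}\label{r2}\\
z^+&=z-c\,e_2-\sigma a\,e_1.\label{r3}
\end{align}
A trajectory is \emph{consistent} if, in every cell and at every step, $\sigma=1$ implies $z\ge0$ and $\sigma=0$ implies $z\le0$.

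In the next two lemmas the sample is fixed, and constants may depend on it.

\begin{lemma}\label{realize}
Let $Q$ be admissible, and let the cap be disjoint from $(1-\varepsilon)\B$. For every $m\ge m_1+J^2+J$, there are a parameter $\theta^*$ of width $m$ and a smooth map $X(\theta)$ such that $X(\theta^*)=0$, the derivative $DX(\theta^*)$ is onto, and the following holds near $\theta^*$. If $X(\theta)=0$, then $\theta$ satisfies (\ref{goal}). One step of gradient descent satisfies
\begin{equation}\|\theta^+-\theta\|=O(\|X\|),\qquad X(\theta^+)=\mathcal M_\sigma X+O(\|\theta-\theta^*\|\,\|X\|),\label{lin}\end{equation}
with gates consistent with $X=X(\theta)$.
\end{lemma}

\begin{proof}
We add three kinds of neurons to the target neurons. Their preactivations are nonnegative combinations of the $\phi_{ij}$, so they are strictly inactive at all sample points not mentioned and on $\B$ outside the cap.
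\begin{itemize}
\item For each pair $i\ne j$ with $Q_{ij}>0$, add a neuron with outer weight zero and activation $\sqrt{Q_{ij}/\beta}$ at both points. Equal activations are obtained by adding a multiple of $\phi_{ii}$ or $\phi_{jj}$ to $\phi_{ij}$.
\item For each cell, add a \emph{switching neuron} $(w,v)$ with $w>0$ and $\beta w^2\gamma_{11}=a$. Its preactivation is a combination of $\phi_{12}$ and $\phi_{22}$ that equals $0$ at the first point and a small $h>0$ at the second.
\item For each $j\in\J$, add a neuron that is active only at $x_j$, with outer weight $w'$ and activation $h'>0$. Take $w'h'=-wh$ at the second point of a cell, and $w'=0$ elsewhere.
\end{itemize}
Any remaining neurons are made strictly inactive on $\B$. The added outputs cancel on the sample, so $\ell(\theta^*)=0$. On $\B$ they are $O(h)$, and we make them smaller than $\varepsilon/2$.

The \emph{kernel} of a neuron is the Gram matrix of the gradients of its output at the sample points. After multiplication by $\beta$, a neuron of the first kind contributes $Q_{ij}$ to the four entries of its pair. A switching neuron with $\sigma=0$ contributes $a\gamma_{22}/\gamma_{11}+\beta h^2$ to one diagonal entry. A neuron of the third kind contributes $\beta(h'^2+w'^2\gamma_{jj})$ to one diagonal entry. By admissibility, for small $h$ we can choose the $h'$ so that the total is exactly $Q$.

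Now let the parameters vary near $\theta^*$, keep the indicators $1_r$ fixed, and define
\[\beta\xi(x)=\sum\nolimits_{r\le m_1}1_r(x)\,w_rv_r^\top\bar x-f(x),\qquad z=w\,v^\top\bar x_1.\]
An output bias, if present, is included in $\beta\xi$. Let $p_j$ be the residual at $x_j$, omitting the switching neuron when $x_j$ is the first point of a cell. These functions are smooth. The residuals are exactly $e_j$ on the cluster and $\beta\xi(x_i)$ elsewhere. The derivative of $X$ is onto: the target neurons move $\xi$ in every direction, the switching neurons move $z$, and each $w'$ moves one $p_j$ alone.

For fixed gates, $\theta^+-\theta$ is linear in $X$, with coefficients that are smooth in $\theta$. To first order, the target neurons change $\beta\xi$ by $-\beta\sum_i(f_\theta-f)(x_i)\,\kappa(\cdot,x_i)$. This gives (\ref{r1}) and the third term of (\ref{r2}). A switching neuron is updated by $v^+=v-\beta w(e_2\bar x_2+\sigma e_1\bar x_1)$, which gives (\ref{r3}) and the last term of (\ref{r2}). The other contributions add up to $-Qe$. Taylor's formula yields (\ref{lin}).

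Finally, suppose that $X(\theta)=0$. Then all residuals vanish. Since the target hyperplanes are distinct, $\xi=0$ forces $w_rv_r$ to keep its value for $3\le r\le m_1$. Hence these hyperplanes have not moved, and the target neurons compute $f$ on $\B$. The added neurons remain inactive outside the cap, and their total output remains below $\varepsilon$.
\end{proof}

\begin{lemma}\label{transfer}
Let $\mathcal T$ be a compact set of states, let $\bar\nu<1$, and let $\mathcal U$ be a nonempty open subset of $\{tX:0<t\le\bar\nu,\ X\in\mathcal T\}$. Suppose that every consistent trajectory of length $L$ that starts in $\mathcal T$ ends in $\mathcal U$. Then, from a nonempty open set of initializations, gradient descent converges at a linear rate to a point satisfying (\ref{goal}).
\end{lemma}

\begin{proof}
For some $\varepsilon'>0$, the hypothesis also holds for consistent sequences with $\|X^+-\mathcal M_\sigma X\|\le\varepsilon'\|X\|$. Otherwise, take counterexamples with $\varepsilon'\to0$ and pass to a convergent subsequence with fixed gates. Consistency is a closed condition, so the limit contradicts the hypothesis.

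By homogeneity, such a sequence passes in $L$ steps from $t\mathcal T$ to $t'\mathcal T$ for some $0<t'\le\bar\nu t$. If it starts in $t\,\mathcal U$, it therefore satisfies $\|X[k]\|=O(t\bar\nu^{k/L})$.

Choose a ball of radius $\varrho$ about $\theta^*$ on which Lemma \ref{realize} applies with an error of at most $\varepsilon'\|X\|$. Since $DX(\theta^*)$ is onto, the open set $\{\theta:\|\theta-\theta^*\|<\varrho/2,\ X(\theta)\in t\,\mathcal U\}$ is nonempty for small $t$. From this set, the distance traveled up to the first exit from the ball is $O(t)$ by (\ref{lin}). For small $t$ there is thus no exit, and $\theta[k]$ converges geometrically to a zero of $X$.
\end{proof}

\section{The components of the controller}

In all our cells, the $2\times2$ diagonal block of $Q$ is the identity. Collecting the remaining terms of (\ref{r2}) into \emph{inputs} $u_1,u_2$, a cell obeys
\begin{equation}p_1^+=-\sigma z+u_1,\qquad p_2^+=-\sigma c\,e_1+u_2,\qquad z^+=z-c\,p_2-\sigma a\,e_1.\label{cell}\end{equation}
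We write its state as $(p_1,p_2,z)$ and put $\rho=a-c^2$. A \emph{reset} is the sequence of thirteen gates consisting of a zero, eleven ones and a zero.

\begin{lemma}\label{reset}
There is $a_0\in(0,0.9)$ such that, for $a=c=a_0$ and zero inputs, a reset maps every state of (\ref{cell}) to zero. For every $\gamma$ near $1$, the same holds for some $a=a(\gamma)$ and $c=\gamma a$, where $a(\gamma)\to a_0$ as $\gamma\to1$.
\end{lemma}

\begin{proof}
After the first step, the state is a multiple of $(0,0,1)$. From $(0,0,1)$, the values $y_k$ of $e_1$ during the next eleven steps satisfy $y_{k+1}=-ay_k+c^2y_{k-1}$, with $y_0=1$ and $y_{-1}=0$. Each of these steps subtracts $\rho y_k$ from $z-cp_2$. The last step therefore leaves
\[\Big(0,\ 0,\ 1-\rho\sum\nolimits_{k=0}^{10}y_k\Big).\]
For $c=a$, the ratios $y_k/(-a)^k$ are the Fibonacci numbers $1,1,2,\dots,89$. The last coordinate is then a polynomial in $a$ that equals $1$ at $a=0$ and $1-0.09\cdot19.31\ldots<0$ at $a=0.9$. It changes sign at an isolated zero $a_0$. The intermediate value theorem gives a nearby zero for $\gamma$ near $1$.
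\end{proof}

In the rest of this appendix, $a=c=a_0$ and all ratios $\gamma_{ij}/\gamma_{11}$ equal $1$. These are the limiting values on the cluster.

\begin{lemma}[Clock]\label{clock}
Let $L\ge3$ and $\nu_1<1$. There are a system (\ref{r2})--(\ref{r3}) with $\beta=0$, on $2L+2$ points and with an admissible matrix $Q_0$, and an $L$-periodic schedule of gates, such that:
\begin{enumerate}
\item the linear map $\Phi$ over one period has a simple positive eigenvalue $\nu_0\in(\nu_1,1)$, and its other eigenvalues are smaller in modulus;
\item along the trajectory of a corresponding eigenvector, every $z$ is nonzero and consistent with the schedule;
\item the sequences $(e_j[k])_{0\le k<L}$ of this trajectory positively span $\R^L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $L$ cells and two further points, called the source. Give the source the block $(1-\mu)I+{\mu\over2}\mathbf1\mathbf1^\top$, so that its multipliers are $\mu$ on $(1,-1)$ and $0$ on $(1,1)$. Couple it to the cells by a block $\varepsilon_1B_1$. Here $B_1\ge0$ is chosen so that $-B_1(1,-1)^\top$ equals
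\[(u_1,u_2)=(L/\rho-1/2,\ -1/c)\]
in every cell. After the source variables are multiplied by $\varepsilon_1$, the system extends continuously to $\mu=1$, $\varepsilon_1=0$. At these values the source can rest at $(1,-1)$, and each cell receives the constant inputs $(u_1,u_2)$.

Let $\sigma[0]=1$ and $\sigma[k]=0$ for $0<k<L$. Then (\ref{cell}) has the $L$-periodic solution
\[(p_1,p_2,z)[k]=\begin{cases}(u_1,\ u_2,\ 1/2),&k=0,\\(u_1-1/2,\ u_2-cL/\rho,\ 3/2-aL/\rho),&k=1,\\(u_1,\ u_2,\ k+1/2-L),&2\le k<L.\end{cases}\]
It is strictly consistent, because $a>\rho>0$. Let the $L$ cells follow the $L$ shifts of this solution.

The period map of a cell has the eigenvalues $1-\rho,0,0$, so the eigenvalue $1$ of the source is simple and dominant. The source supplies both constant sequences $\pm1$. The second points of the cells supply a constant plus a negative pulse, at each of the $L$ times. These sequences positively span $\R^L$.

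Simple dominance, strict consistency and positive spanning are open conditions. Take $\mu<1$ close to $1$, and then $\varepsilon_1>0$ so small that $Q_0$ is admissible and the dominant eigenvalue is close to $\mu^L$.
\end{proof}

We now fix the \emph{decision time} $k_0=d+13$ and the period $L=2d+27$. For $0\le i,j\le d$, a \emph{comparator of type} $(i,j)$ is a cell that is scheduled to start a reset at time $i$ and another at time $k_0+1+j$. Its gate at time $k_0$ is free, and its other gates are $0$. We associate two vectors $o_i,b_j\in E$ with this schedule.
\begin{itemize}
\item[(O)] Start the cell at zero at time $0$, with inputs $u_1[k]=u_2[k]=\langle\psi,(A-I)A^k\xi\rangle$. Define $o_i$ by $z[k_0]=\langle o_i,\xi\rangle$ for all $\xi\in E$.
\item[(B)] Start the cell at $(0,-c,-a)$ at time $k_0+1$, with zero inputs. Let $\xi[k_0+1]=0$ and $\xi^+=A\xi-(e_1+e_2)K\psi$. Define $b_j=\xi[L]$.
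\end{itemize}

\begin{lemma}[Feedback]\label{feedback}
If $\Lambda$ in Lemma \ref{plant} is large enough, there are real numbers $\omega_{ij}$ with
\[\nu_1:=\Big\|A^L+\sum\nolimits_{i,j}\omega_{ij}\,b_jo_i^\top\Big\|<1.\]
\end{lemma}

\begin{proof}
An input $u_1=u_2=1$ at time $k_0-1$ does not affect $z[k_0]$. At a time $k\le k_0-2$, its effect is a number $\varphi(k-i)$ that depends only on $k-i$. By Lemma \ref{reset}, $\varphi(l)=0$ for $l<0$, and by (\ref{cell}), $\varphi(l)=-c$ for $l\ge11$. Hence, for $0\le i<d$,
\[o_i-o_{i+1}=A^iF(A)(A-I)\psi,\qquad F(\alpha)=\sum\nolimits_{l=0}^{11}\big(\varphi(l)-\varphi(l-1)\big)\alpha^l.\]
The polynomial $F$ is nonzero, since $F(1)=-c$.

In (B), the sum $e_1+e_2$ equals $-c$ at time $k_0+1$. The state is then $(0,0,-\rho)$, and $e_1+e_2$ vanishes until the gate opens. At time $k_0+2+j+l$, for $0\le l\le11$, it takes a value $\chi(l)$ independent of $j$, with $\chi(0)=-\rho\ne0$. Afterwards it vanishes. Hence, for $0\le j<d$,
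\[b_{j+1}-b_j=A^{d-j-1}G(A)(A-I)K\psi,\qquad G(\alpha)=\sum\nolimits_{l=0}^{11}\chi(l)\alpha^{11-l}.\]

The nonzero polynomials $F$ and $G$ depend only on $a_0$. Take $\Lambda$ larger than the moduli of their roots. Let $\alpha<-\Lambda$ be an eigenvalue of $A$, with unit eigenvector $\xi_\alpha$. Since $\alpha$ is simple, $\xi_\alpha\xi_\alpha^\top$ is a polynomial in $A$ of degree less than $d$. As $\langle\psi,\xi_\alpha\rangle\ne0$, the two identities show that $\xi_\alpha$ lies in the span of the $o_i$ and in the span of the $b_j$. We can therefore arrange
\[\sum\nolimits_{i,j}\omega_{ij}b_jo_i^\top=-\sum\nolimits_{\alpha<-\Lambda}\alpha^L\xi_\alpha\xi_\alpha^\top.\]
The remaining eigenvalues of $A$ lie in $(0,1)$.
\end{proof}

\section{Proof of Theorem 2}

We construct a reduced system that satisfies the hypothesis of Lemma \ref{transfer}. In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$.

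{\bf Step 1. Choices that do not depend on $N$.} Fix the target neurons, the $\omega_{ij}$ and $\nu_1$ by Lemma \ref{feedback}, and then a clock by Lemma \ref{clock}. Let $R=1+\max_i\|o_i\|$. For each type $(i,j)$, take $2M$ comparators with \emph{thresholds} and \emph{amplitude}
\[\vartheta={R\,(l-1/2)\over M}\quad(-M<l\le M),\qquad P={R\,\omega_{ij}\over M}.\]
Choose $M$ so large that
\begin{equation}\nu_2:=\nu_1+{R\over M}\sum\nolimits_{i,j}|\omega_{ij}|\,\|b_j\|<\nu_0,\label{margin}\end{equation}
and so that the trajectory in (B), multiplied by any of the amplitudes, satisfies $|z|<1/2$. The \emph{reference gate} $\sigma^\circ$ of a comparator at time $k_0$ is $1$ if $\vartheta<0$ and $0$ if $\vartheta>0$.

The clock and the comparators use $J=2L+2+4M(d+1)^2$ points. Put $m_0=m_1+J^2+J$, and take the cluster of Lemma \ref{cluster}. In each cell, choose $a=a(\gamma_{12}/\gamma_{11})$ by Lemma \ref{reset}. Resets are then exact, and $a,c\to a_0$.

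Let $Q$ equal $Q_0$ on the clock, the identity on the comparators, and $\eta B$ between them, where
\[\eta=\beta^{3/4}.\]
The matrix $B$, whose rows correspond to the comparator points, is chosen in Step 2 from a fixed compact set of positive matrices. Thus $Q$ is admissible for large $N$.

{\bf Step 2. A reference trajectory.} Impose the schedules and the reference gates, so that the system is linear and periodic. For this step only, multiply $\xi$ and the clock variables by $\eta$. Since $\eta\to0$ and $\beta/\eta\to0$, the rescaled system has a limit. In the limit the clock is autonomous, it drives $\xi$, and it gives the comparators the inputs $-Be_{\rm clock}$. There are no other interactions.

The limiting period map is block triangular, with diagonal blocks $\Phi$, $0$ and $A^L$. Every eigenvalue of $A^L$ has modulus at most $\nu_1$ or greater than $1$, by the construction in Lemma \ref{feedback}. So $\nu_0$ is a simple eigenvalue. We normalize its eigenvector so that the clock part is the one in Lemma \ref{clock}.

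We can prescribe the comparator part of this eigenvector by choosing $B$. Let $\zeta$ be a small vector with one entry per comparator. In each comparator, require for $0\le k<L$ that
\begin{itemize}
\item $p_1[k]=P$;
\item $z[k]=2\sigma[k]-1$ for $k\ne k_0$;
\item $z[k_0]$ is the corresponding entry of $\zeta$.
\end{itemize}
Require also that the state at time $L$ be $\nu_0$ times the state at time $0$. Since $c\ne0$, the last equation of (\ref{cell}) determines $p_2[k]$. The first two equations then determine the inputs, as affine functions of $\zeta$.

By positive spanning, every input sequence is a combination of the sequences $-e_j$ of the clock with strictly positive coefficients. Hence the required inputs are produced by an affine family $B(\zeta)$, which is positive on a closed ball about $\zeta=0$.

For large $N$, the simple eigenvalue and its normalized eigenvector persist. They are continuous in $\zeta$ and converge uniformly on the ball. In particular, the vector $Z_N(\zeta)$ of the values $z[k_0]$ converges uniformly to $\zeta$. Brouwer's theorem, applied to $\zeta\mapsto\zeta-Z_N(\zeta)-\beta\vartheta$, gives $\zeta=o(1)$ with $Z_N(\zeta)=-\beta\vartheta$, where $\vartheta$ is the vector of thresholds. Fix $B=B(\zeta)$.

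In the original variables, we have obtained a trajectory $X^*[k]$ such that
\[X^*[L]=\nu X^*[0],\qquad\nu=\nu_0+o(1),\qquad\|X^*[k]\|=O(1/\eta).\]
Each $z$ in the clock has the scheduled sign and a modulus of order $1/\eta$. In each comparator,
\begin{equation}p_1^*[k_0]=P+o(1),\qquad z^*[k_0]=-\beta\vartheta,\qquad z^*[k]=2\sigma[k]-1+o(1)\quad(k\ne k_0).\label{ref}\end{equation}

{\bf Step 3. A trapping set.} Let $\tau$ be a left eigenvector of $\Phi$ for $\nu_0$, viewed as a functional of the clock part of the state. Choose a norm on the clock variables in which the restriction of $\Phi$ to $\ker\tau$ has norm $\nu_3<\nu_0$. Split a deviation $\Delta$ into its parts $\Delta_{\rm clock}$, $\Delta_{\rm comp}$ and $\Delta_\xi$, and define
\[\mathcal T=\Big\{X^*[0]+\Delta:\ \tau(\Delta)=0,\ \ \|\Delta_{\rm clock}\|\le\sqrt\beta,\ \ \|\Delta_{\rm comp}\|\le\sqrt\beta,\ \ \|\Delta_\xi\|\le1\Big\}.\]
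This is a compact set with nonempty relative interior in a hyperplane that does not contain the origin.

Take any consistent trajectory from $\mathcal T$, and write $\Delta[k]=X[k]-X^*[k]$ and $\xi_0=\Delta_\xi[0]$. The estimates below are uniform. Each is valid as long as all earlier gates, except the free ones, have followed the schedule. They show that the deviation of $z$ is $o(1)$ in the clock and at most $1/2+o(1)$ in the comparators. By (\ref{ref}) and induction on $k$, the schedule is therefore followed throughout the period.

\emph{Before the decision.} For $k\le k_0$, the deviation obeys the linear equations (\ref{r1})--(\ref{r3}). They give
\[\Delta_{\rm clock}[k]=O(\sqrt\beta),\qquad\Delta_{\rm comp}[k]=O(\sqrt\beta),\qquad\Delta_\xi[k]=A^k\xi_0+o(1).\]
Since $\eta\sqrt\beta=o(\beta)$, the deviation of each comparator input is
\[\beta\langle\psi,(A-I)A^k\xi_0\rangle+o(\beta).\]
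The first reset erases the initial deviation of the comparator exactly. By (O) and (\ref{ref}),
\[z[k_0]=\beta\big(\langle o_i,\xi_0\rangle-\vartheta+o(1)\big).\]
The free gates thus compare $\langle o_i,\xi_0\rangle$ with thresholds spaced $R/M$ apart. For large $N$, consistency implies
\begin{equation}\Big|{R\over M}\sum\nolimits_{\text{type }(i,j)}(\sigma[k_0]-\sigma^\circ)-\langle o_i,\xi_0\rangle\Big|\le{R\over M}.\label{round}\end{equation}

\emph{After the decision.} At time $k_0$, each comparator has $z=O(\beta)$ and $p_1=P+o(1)$. Replacing $\sigma^\circ$ by $\sigma[k_0]$ therefore adds
\[(\sigma[k_0]-\sigma^\circ)\,P\,(0,-c,-a)+o(1)\]
to its next state, and $O(\beta)$ to the other variables. From then on the deviation again obeys the linear equations, so it is $O(1)$ until time $L$. It enters the clock with coefficients $O(\eta)=o(\sqrt\beta)$. Hence $\Delta_{\rm clock}[k]=O(\sqrt\beta)$ throughout, and
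\begin{equation}\Delta_{\rm clock}[L]=\Phi\,\Delta_{\rm clock}[0]+o(\sqrt\beta).\label{e1}\end{equation}
Consequently the deviations of the comparator inputs are $O(\beta)$. Up to $o(1)$, the deviation of each comparator follows the trajectory in (B), multiplied by $(\sigma[k_0]-\sigma^\circ)P$. Its second reset is exact, so
\begin{equation}\Delta_{\rm comp}[L]=O(\beta).\label{e2}\end{equation}
Since $A_N\to A$ and $\kappa(\cdot,x_j)\to K\psi$ on the cluster, (\ref{r1}) and (B) give
\[\Delta_\xi[L]=A^L\xi_0+\sum\nolimits_{i,j}\omega_{ij}\,b_j\,{R\over M}\sum\nolimits_{\text{type }(i,j)}(\sigma[k_0]-\sigma^\circ)+o(1).\]
By (\ref{round}), Lemma \ref{feedback} and (\ref{margin}),
\begin{equation}\|\Delta_\xi[L]\|\le\nu_2+o(1).\label{e3}\end{equation}

\emph{Return to the hyperplane.} Put $\nu'=\tau(\Delta[L])/\tau(X^*[0])$. The numerator is $o(\sqrt\beta)$ by (\ref{e1}), and the denominator is of order $1/\eta$. Thus $\nu'=o(1)$ and $\nu'X^*[0]=o(\sqrt\beta)$. We can write
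\[X[L]=(\nu+\nu')\big(X^*[0]+\Delta'\big),\qquad\Delta'={\Delta[L]-\nu'X^*[0]\over\nu+\nu'},\qquad\tau(\Delta')=0.\]
By (\ref{e1})--(\ref{e3}),
\[\|\Delta'_{\rm clock}\|\le\Big({\nu_3\over\nu_0}+o(1)\Big)\sqrt\beta,\qquad\|\Delta'_{\rm comp}\|=o(\sqrt\beta),\qquad\|\Delta'_\xi\|\le{\nu_2\over\nu_0}+o(1).\]
For large $N$, the point $X^*[0]+\Delta'$ lies in the relative interior of $\mathcal T$, and $0<\nu+\nu'<\bar\nu:=(1+\nu_0)/2$. So $X[L]$ belongs to the open set
\[\mathcal U=\{tX:\ 0<t<\bar\nu,\ X\text{ in the relative interior of }\mathcal T\}.\]
Lemmas \ref{realize} and \ref{transfer} complete the proof. \hfill$\blacksquare$

\end{document}
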